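# A SHORT PROOF OF KUSHNER'S APPROXIMATION THEOREM FOR THE MINIMUM AVERAGE COST PER UNIT TIME PROBLEM

Claude

*Autonomous unpublished manuscript*

## Abstract

Kushner (1978) used finite Markov chains to approximate the average cost problem for a diffusion in a hyper-rectangle with controlled sticky reflection. We give a short proof of his convergence theorem. The data are bounded and continuous, and the noise may degenerate provided that its normal component does not vanish on the faces. Under a convexity condition, each weak limit of the optimal stationary chains is a stationary controlled reflected diffusion, whose cost is the limit of the minimum costs along the subsequence. This limit is at most the stationary cost of any continuous feedback control with a unique invariant measure. The original proof rests on a uniform estimate of the time that the chains spend near the boundary. We need no such estimate: one application of Itô's formula to the limit process takes its place.

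## 1. Introduction

This paper gives a simpler proof of the main result of Kushner [1], namely his Theorems 1 to 4 together with his representations (25) and (26).

Let $G=\prod_{i=1}^r(\ell_i,L_i)$ be a bounded open hyper-rectangle, and let $\mathscr U,\mathscr U_0$ be nonempty compact metric spaces. Put $\mathscr U(x)=\mathscr U$ for $x\in G$ and $\mathscr U(x)=\mathscr U_0$ for $x\in\partial G$. The following data are assumed throughout to be bounded and continuous:

- the drift $f$ and cost rate $k$, on $G\times\mathscr U$;
- the inward direction of reflection $\gamma$ and cost rate $k_0$, on $\partial G\times\mathscr U_0$;
- the $r\times r$ matrix $\sigma$, on $\bar G$.

Write $a=\sigma\sigma'/2$, and set $(b,c)=(f,k)$ in $G$ and $(b,c)=(\gamma,k_0)$ on $\partial G$. The system and its cost are

$$x_t=x_0+\int_0^t b(x_s,u_s)\,ds+\int_0^t I_G(x_s)\sigma(x_s)\,dw_s,\qquad x_t\in\bar G,\quad u_t\in\mathscr U(x_t),\tag{1}$$

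$$\gamma^u=\limsup_{t\to\infty}\frac1t\,E\int_0^t c(x_s,u_s)\,ds.\tag{2}$$

The problem is to identify the weak limits of Markov chain approximations $\xi^h(\cdot)$ to (1), and to compare their costs with those of other controls.

The difficulty is that the coefficients jump at $\partial G$, where the process can spend positive time. A chain might stay just inside $G$ while its limit lies on $\partial G$. Kushner excludes this by a bound on the time spent in a boundary layer, uniform in $h$ and in the control [1, (24)]. He carries that bound over from [2], where it is proved for a different interpolation. His argument also uses a fourth moment bound, a tightness theorem from [3], a closure argument from [4], and a derivation of the submartingale property from [2].

We use none of these results. Instead we pass to the limit first, keeping the time $\Theta^h(t)$ that the chain has spent in $G$ as an extra coordinate. The limit process diffuses according to the limiting clock $\Theta$. A continuous semimartingale accumulates no quadratic variation while it sits at a fixed level, so this clock must stop on $\partial G$. It follows that $I_G(\xi^h_t)$ converges in measure to the indicator of the limit. The discontinuity is then harmless, and the remaining limits follow by bounded convergence.

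The chains, the weak convergence method and the use of convexity to recover a control are Kushner's. The fact about level sets is classical [5, Chapter VI]; we reprove the case needed. Reasoning of this kind is familiar for sticky processes; see Graham [6], Engelbert and Peskir [7], and Rácz and Shkolnikov [8]. Closest in strategy are Krylov and Liptser [9], who also pass to the limit before using nondegeneracy. Their aim is to show that the limit spends no time on the set of discontinuity, which is not so here. What we add is the use of these ideas to shorten the proof of the controlled theorem.

The later approximation results known to us have different hypotheses. Kushner and Dupuis [10] treat average costs with instantaneous reflection. Meier, Li and Zhang [11] obtain rates for uncontrolled sticky diffusions with Lipschitz, nondegenerate coefficients, using regularity of the associated parabolic equation. Basti, Berry and Camilli [12] work on networks and use uniqueness for the martingale problem.

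Section 2 relates (1) to the submartingale problem, and Section 3 describes the chains. The proof is in Sections 4 and 5, where the theorems are numbered as in [1].

## 2. The Submartingale Problem in $G$

Our only nondegeneracy condition is that of [1]:

**(A1)** *For each $i$, $a_{ii}>0$ on the two closed faces of $\bar G$ on which the $i$th coordinate is constant.*

Solutions of (1) are weak solutions: on some filtered probability space, $w$ is a Wiener process, $x$ is continuous and adapted, and $u$ is progressively measurable. Let $\mathscr L^u\psi=f'\psi_x+\operatorname{tr}(a\psi_{xx})$. If $\psi\in C^{2,1}(\bar G\times[0,\infty))$ is bounded with bounded derivatives, Itô's formula gives

$$\psi(x_t,t)-\psi(x_0,0)-\int_0^t I_G\,(\psi_s+\mathscr L^u\psi)\,ds=\int_0^t I_{\partial G}\,(\psi_s+\gamma'\psi_x)\,ds+\int_0^t I_G\,\psi_x'\sigma\,dw.$$

The left side is therefore a submartingale whenever $\psi_s+\gamma'\psi_x\ge0$ on the boundary. Thus every solution of (1) solves the submartingale problem of Stroock and Varadhan [13], with the boundary time scale $\rho\equiv1$ used in [1]. It will suffice to obtain (1).

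A *feedback* is a Borel function $v$ with $v(x)\in\mathscr U(x)$. A probability measure $\nu$ is *invariant for $v$* if (1) has a solution with $u_t=v(x_t)$ in which every $x_t$ has law $\nu$. Under weak uniqueness this is the usual notion. The cost (2) of such a solution is $\int c(x,v(x))\,\nu(dx)$.

## 3. Discretization

Let $h$ run through a sequence tending to $0$. For each $h$, take a finite set $\bar G_h\subset\bar G$ and jump rates $q^h(x,y|\alpha)\ge0$, $y\ne x$, continuous in $\alpha\in\mathscr U(x)$. We assume only that, for some $\delta_h\to0$, all jumps have length at most $\delta_h$ and

$$\sum_y q^h(x,y|\alpha)(y-x)=b(x,\alpha),\qquad \big|\Sigma^h(x,\alpha)-2I_G(x)a(x)\big|\le\delta_h,\tag{3}$$

where $\Sigma^h(x,\alpha)=\sum_yq^h(x,y|\alpha)(y-x)(y-x)'$.

The theorems of [1] concern its Interpolation 2, which has rates $q^h=p^h/\Delta t^h$ on the grid of mesh $h$. For diagonal $a$ these are

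$$q^h(x,x\pm he_i|\alpha)=h^{-2}I_G(x)a_{ii}(x)+h^{-1}b_i^{\pm}(x,\alpha).\tag{4}$$

The chain stays in $\bar G$ because $\gamma$ points inward. Since $\Sigma^h=2I_Ga+h\operatorname{diag}(|b_i|)$, condition (3) holds. For diagonally dominant $a$, the usual modification at interior points replaces $a_{ii}$ in (4) by $a_{ii}-\sum_{j\ne i}|a_{ij}|$. It also adds, for $i<j$, jumps $\pm h(e_i+e_j)$ at rate $h^{-2}a_{ij}^+$ and jumps $\pm h(e_i-e_j)$ at rate $h^{-2}a_{ij}^-$. The same formula for $\Sigma^h$ results.

Define

$$\bar\gamma^h=\min_{(u,\mu)}\sum_x\mu(x)c(x,u(x)),\tag{5}$$

where $u$ is a feedback on $\bar G_h$ and $\mu$ is an invariant probability for the corresponding chain. These pairs form a nonempty compact set, so the minimum is attained.

This is the minimum cost of [1]. Indeed, the dynamic programming equation [1, (15)] reads

$$\bar\gamma^h=\min_\alpha\Big[\sum_yq^h(x,y|\alpha)\big(V^h(y)-V^h(x)\big)+c(x,\alpha)\Big].$$

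Substituting $\alpha=u(x)$ and summing against $\mu$ removes $V^h$. So the constant in this equation is at most each sum in (5), with equality for the minimizing feedback. With definition (5), the single recurrence class assumption (A2) of [1] is not needed.

## 4. Weak Convergence

Besides elementary stochastic calculus, we use four textbook facts.

**(T1)** (Aldous; [14, VI.4.5 and VI.3.26].) Let $X^h$ be càdlàg and bounded on bounded intervals, uniformly in $h$ and $\omega$. Suppose that $E|X^h(\tau_2)-X^h(\tau_1)|^2\le C\eta$ for all $\eta\le1$ and all bounded stopping times $\tau_1\le\tau_2\le\tau_1+\eta$. Then $\{X^h\}$ is tight in the Skorokhod topology. If the jumps tend to zero uniformly, all limits are continuous.

**(T2)** (Skorokhod; [15, Theorem 6.7].) A weakly convergent sequence in a Polish space can be realized on one probability space so that it converges w.p.1.

**(T3)** ([16, Theorem 18.19].) If $\lambda(z,\alpha)$ is measurable in $z$ and continuous in $\alpha$, with $\alpha$ in a compact metric space, then a minimizer over $\alpha$ can be chosen measurably in $z$.

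**(T4)** ([17, Theorem II.7.1′].) If a continuous martingale $B$ has $B(0)=0$ and $\langle B\rangle=\int\beta\beta'\,ds$, with $\beta$ bounded and predictable, then $B=\int\beta\,dw$ for a Wiener process $w$ on an extension of the filtered space.

Let $\xi^h$ be the chain under any feedback $u^h$, with any initial law, and write $u^h_s=u^h(\xi^h_s)$. Put $g=(f,0,k,0)$ in $G$ and $g=(0,\gamma,0,k_0)$ on $\partial G$, and define

$$Y^h(t)=(Q^h,Q_0^h,K^h,K_0^h)(t)=\int_0^tg(\xi^h_s,u^h_s)\,ds,\qquad \Theta^h(t)=\int_0^tI_G(\xi^h_s)\,ds,$$

$$M^h=\xi^h-\xi^h_0-Q^h-Q^h_0,\qquad B^h(t)=\int_0^tI_G(\xi^h_{s-})\,dM^h(s),\qquad B_0^h=M^h-B^h.$$

By (3), $M^h$ is a martingale with $\langle M^h\rangle_t=\int_0^t\Sigma^h(\xi^h_s,u^h_s)\,ds$. Letting $C$ denote constants independent of $h$ and $\omega$, we have

$$|M^h(t)|+|\langle M^h\rangle_t|\le C(1+t),\tag{6}$$

because $G$ is bounded. No other moment bound will be needed.

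**Theorem 1.** *The processes $\Phi^h=(\xi^h,Y^h,\Theta^h,B^h,B_0^h)$ are tight. Every limit $\Phi=(\xi,Y,\Theta,B,B_0)$ is continuous, and $B_0=0$.*

**Proof.** The processes $Y^h$, $\Theta^h$ and $\langle M^h\rangle$ are uniformly Lipschitz, and the jumps of $\xi^h$ and $M^h$ are at most $\delta_h$. Hence (T1) applies to $(\xi^h,Y^h,\Theta^h,M^h)$. On $\partial G$ we have $|\Sigma^h|\le\delta_h$, so Doob's inequality gives $E\sup_{t\le T}|B_0^h(t)|^2\le C\delta_hT\to0$. Finally, $B^h=M^h-B_0^h$. Q.E.D.

Fix a weakly convergent subsequence. By (T2) and the continuity of $\Phi$, we may assume that $\Phi^h\to\Phi$ uniformly on bounded intervals, w.p.1. Let $\mathscr B_t$ be the usual augmentation of the filtration generated by $\Phi$. Writing $Y=(Q,Q_0,K,K_0)$, we have $\xi=\xi_0+Q+Q_0+B$, and $\xi$ stays in $\bar G$.

**Theorem 2.** *Assume* (A1). *Then, w.p.1,*

$$\int_0^T|I_G(\xi^h_s)-I_G(\xi_s)|\,ds\to0\quad\text{for all }T,\tag{7}$$

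*and $B$ is a continuous $\mathscr B_t$-martingale with $\langle B\rangle_t=\int_0^tI_G(\xi_s)\sigma(\xi_s)\sigma'(\xi_s)\,ds$.*

**Proof.** *Step 1: the limit diffuses according to $\Theta$.* For almost every $\omega$ and every bounded Borel function $\varphi$,

$$\int_0^t\varphi(s)I_G(\xi^h_s)\,ds\to\int_0^t\varphi(s)\,d\Theta(s).\tag{8}$$

For step functions this is the convergence $\Theta^h\to\Theta$. It extends by $L^1$ approximation, since $\Theta^h$ and $\Theta$ have densities in $[0,1]$. As $a(\xi^h)\to a(\xi)$ uniformly on $[0,t]$, (3) and (8) give

$$\langle M^h\rangle_t\to A_t:=2\int_0^ta(\xi_s)\,d\Theta(s).$$

Let $N^h$ be either of the martingales $M^h$ and $M^h(M^h)'-\langle M^h\rangle$. If $s<t$ and $\Gamma$ is a bounded continuous function of finitely many values of a path up to time $s$, then $E\,\Gamma(\Phi^h)[N^h(t)-N^h(s)]=0$. By (6), bounded convergence applies. So $B$ and $BB'-A$ are martingales, that is, $\langle B\rangle=A$.

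*Step 2: $\Theta$ stops on the boundary.* Fix a face, and let $Z=\xi^i-\ell_i$ or $Z=L_i-\xi^i$ be the distance from $\xi$ to it. Then $Z\ge0$ is a continuous martingale plus a uniformly Lipschitz process, and $d\langle Z\rangle=2a_{ii}(\xi)\,d\Theta$. On $[0,\infty)$, the function $\varepsilon^2e^{-z/\varepsilon}$ lies in $[0,\varepsilon^2]$ and its derivative is bounded by $\varepsilon$. Itô's formula for this function gives

$$E\int_0^TI_{\{Z_s=0\}}\,a_{ii}(\xi_s)\,d\Theta(s)\le E\int_0^Te^{-Z_s/\varepsilon}a_{ii}(\xi_s)\,d\Theta(s)\le\varepsilon^2+C\varepsilon T.$$

Let $\varepsilon\to0$, use (A1), and sum over the faces. This yields $\int_0^TI_{\partial G}(\xi_s)\,d\Theta(s)=0$ w.p.1.

*Step 3: the indicators converge.* Write

$$|I_G(\xi^h_s)-I_G(\xi_s)|=I_G(\xi^h_s)I_{\partial G}(\xi_s)+I_{\partial G}(\xi^h_s)I_G(\xi_s).$$

The integral of the first term tends to zero by Step 2 and (8), with $\varphi=I_{\partial G}(\xi)$. The second term tends to zero for each $s$, because $G$ is open. This proves (7). Hence $d\Theta=I_G(\xi_s)\,ds$, and Step 1 gives the formula for $\langle B\rangle$. Q.E.D.

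Let $F$ be a bounded function on $\bar G$ whose restrictions to $G$ and to $\partial G$ are continuous. On the event of probability one where $\Phi^h\to\Phi$ and (7) holds,

$$\int_0^T|F(\xi^h_s)-F(\xi_s)|\,ds\to0.\tag{9}$$

Indeed, by (7) we may discard the times when exactly one of $\xi^h_s,\xi_s$ lies in $G$. What remains of the integrand tends to zero boundedly.

**Theorem 3.** *Assume* (A1), *and suppose that $g(x,\mathscr U(x))$ is convex for each $x\in\bar G$.*

(a) *There is a progressively measurable control $\bar u$, with $\bar u_t\in\mathscr U(\xi_t)$, such that w.p.1*

$$Y(t)=\int_0^tg(\xi_s,\bar u_s)\,ds\quad\text{for all }t.\tag{10}$$

*On an extension of the probability space, $(\xi,\bar u)$ solves* (1), *and hence the submartingale problem.*

(b) *Suppose also that each chain starts from an invariant probability $\mu^h$. Then $\xi$ is stationary, as is $(\xi_t,\bar u_t)_{t>0}$. Along the chosen subsequence, $\mu^h$ converges weakly to the law of $\xi_0$, and*

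$$\lim_h\sum_x\mu^h(x)c(x,u^h(x))=\frac1tE\int_0^tc(\xi_s,\bar u_s)\,ds=\gamma^{\bar u}\quad\text{for all }t>0.\tag{11}$$

*In particular, if $(u^h,\mu^h)$ attains* (5), *then $\bar\gamma^h\to\bar\gamma:=\gamma^{\bar u}$ along the subsequence.*

**Proof.** (a) For each vector $p$, the function $H_p(x)=\max_{\alpha\in\mathscr U(x)}p'g(x,\alpha)$ is bounded, and is continuous on $G$ and on $\partial G$. By (9), for all $p$ and $s<t$,

$$p'[Y(t)-Y(s)]=\lim_hp'[Y^h(t)-Y^h(s)]\le\lim_h\int_s^tH_p(\xi^h_\tau)\,d\tau=\int_s^tH_p(\xi_\tau)\,d\tau.$$

Define $y_t=\limsup_n n[Y(t)-Y((t-1/n)^+)]$ componentwise. This process is progressively measurable. Since $Y$ is Lipschitz, $y$ is bounded and $Y(t)=\int_0^ty_s\,ds$.

Differentiating the inequality gives $p'y_t\le H_p(\xi_t)$ for almost every $t$, simultaneously for all rational $p$ and hence for all $p$. A compact convex set is the intersection of its supporting half-spaces, so $y_t\in g(\xi_t,\mathscr U(\xi_t))$ for almost every $t$.

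Use (T3), on $G$ and on $\partial G$, to choose a Borel minimizer $S(x,y)$ of $|g(x,\alpha)-y|$ over $\alpha\in\mathscr U(x)$. Then $\bar u_t=S(\xi_t,y_t)$ satisfies (10). By Theorem 2 and (T4), $B=\int I_G(\xi)\sigma(\xi)\,dw$. The identity $\xi=\xi_0+Q+Q_0+B$ is now (1).

(b) The law of $(\xi^h_{s+\cdot},\,Y^h(s+\cdot)-Y^h(s))$ does not depend on $s$, and the limit inherits this property. For $t>0$, $(\xi_{s+t},\bar u_{s+t})$ is a measurable function, independent of $s$, of $(\xi_{s+\cdot},\,Y(s+\cdot)-Y(s))$. This proves stationarity. The convergence of $\mu^h$ follows from $\xi^h_0\to\xi_0$. Finally,

$$t\sum_x\mu^h(x)c(x,u^h(x))=E[K^h(t)+K_0^h(t)]\to E[K(t)+K_0(t)]$$

by bounded convergence, and (10) gives (11). Q.E.D.

## 5. Optimality of the Limit $\xi(\cdot)$

The comparison theorem follows from Theorem 3 with one-point control sets, so it needs no convexity assumption.

**Theorem 4.** *Assume* (A1). *Let $v$ be a feedback that is continuous on $G$ and on $\partial G$ and has at most one invariant measure. Then it has exactly one, $\mu^v$, and*

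$$\limsup_{h\to0}\bar\gamma^h\le\gamma^v:=\int c(x,v(x))\,\mu^v(dx).$$

*In particular, $\bar\gamma\le\gamma^v$ for every subsequential limit $\bar\gamma$ of the minimum costs.*

**Proof.** Start the chain under $v$ from any of its invariant probabilities, and call its cost $\gamma^{v,h}$. By (5), $\bar\gamma^h\le\gamma^{v,h}$.

Substitute $\alpha=v(x)$ in the data and the rates, and regard the result as a problem with one-point control sets. It satisfies the standing assumptions and (3), and the convexity condition is trivial. By Theorems 1 and 3, every subsequence has a further subsequence along which $\gamma^{v,h}$ tends to the cost of a stationary solution of (1) with $u_t=v(x_t)$. The marginal law of this solution is invariant for $v$. So $\mu^v$ exists and equals that law, and the cost is $\gamma^v$. Thus $\gamma^{v,h}\to\gamma^v$, and the inequality follows. Q.E.D.

The controls in Theorem 4 of [1] are continuous, have a weakly unique reflected diffusion, and have a unique invariant measure. By Section 2 they satisfy the hypothesis above. This completes the proof of the result of [1].

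**Remark.** As in [1], Theorem 3 concerns subsequences and Theorem 4 restricts the comparison controls. Neither restriction can simply be dropped. Take $G=(0,1)$, $h=1/n$, the rates (4), and

$$\mathscr U=[0,1],\quad f=\alpha,\quad a=|x-\tfrac12|^{1/2},\quad \gamma(0)=1,\quad\gamma(1)=-1,\quad k=k_0=|x-\tfrac12|.$$

Then (A1) and convexity hold, and each chain has a single recurrence class. For even $n$, the control $0$ makes $\frac12$ absorbing, so $\bar\gamma^h=0$.

For odd $n$, let $\mu$ be invariant under any feedback and put $m=\mu a$. Detailed balance gives $1\le m(x+h)/m(x)\le1+h/a(x)$ at adjacent interior points. The sums $\sum_xh/a(x)$ are bounded, so $m$ varies by a bounded factor, and hence $\mu(x)\le Ch/a(x)$ in the interior. The mass within a small distance $\eta$ of $\frac12$ is therefore at most $C\sqrt\eta$, and $\bar\gamma^h$ is bounded away from zero. Yet $x_t\equiv\frac12$, $u_t\equiv0$ is a stationary solution of (1) with zero cost.
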